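# Lossless Projections of Low Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix of rank $k$ has a $k\times k$ submatrix of rank $k$. We prove that tensors of every order obey the same size bound. Over any field with at least $k$ elements, a rank-$k$ tensor can be projected to a format $m_1\times\cdots\times m_d$ with $\sum_j(m_j-1)\le 2k-2$ without changing its rank. With $3k-3$ in place of $2k-2$, the projection also preserves the entire set of shortest decompositions. Both bounds are optimal, as is the condition on the field.

Given any decomposition with $k$ terms, shortest or not, we find these projections in deterministic polynomial time. This gives a kernel for tensor rank with $4k-4$ variables. Given only measurement access, we reduce tensor decomposition to instances with fewer than $8k$ variables, using polynomially many field operations.

The main tool is an extension of Sylvester's rank inequality to tensors, which we derive from the splitting theorem of Lovitz and Petrov and the matroid union theorem.

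## 1 Introduction

An order-$d$ *tensor* is an element of $\mathbb F^{n_1}\otimes\cdots\otimes\mathbb F^{n_d}$. We call $n_1\times\cdots\times n_d$ its *format* and write $n=\sum_j n_j$. A *decomposition* expresses it as a sum of products $a_1\otimes\cdots\otimes a_d$, and its *rank* is the length of a shortest decomposition. Computing the rank is NP-hard already for $d=3$ [Hås90].

A recent line of work gives worst-case algorithms for tensors of small rank $k$ and arbitrary order [BSV21, PSV24, BS25]. The latest of these, due to Saraf and Shringi [SS26], runs in time $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$. It projects the tensor until only $O(k)$ variables remain and decomposes the projection by solving polynomial equations. These projections lose information. The rank can drop and, as [SS26] points out, a decomposition of the projection need not extend to the input. The algorithm repairs the loss by searching through $k^{O(k^2)}$ guesses.

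We ask whether the loss is necessary. *How few variables can a projection keep while preserving the rank, or while preserving all shortest decompositions?*

The standard answer is that each side can be cut down to length $k$. Karam [Kar22, Section 3] shows that a $k\times\cdots\times k$ subtensor preserves the rank, and diagonal tensors show that no smaller subtensor does in general. This leaves $dk$ variables. For border rank, Draisma and Kuttler [DK14, Theorem 2.1] prove that it suffices to examine contractions to some order $p_0(k)$, but their argument gives no explicit bound.

Much less is needed when the factors of a decomposition are in general position. Kruskal-type theorems [Kru77, LP23] then certify the rank once $\sum_j(n_j-1)\ge 2k-2$, and uniqueness once $\sum_j(n_j-1)\ge 2k-1$, where all $n_j\le k$. Under the uniqueness conditions of these theorems the decomposition can even be found in polynomial time [Siv26]. We show that the first threshold is enough for *every* tensor, and that the second becomes exactly $3k-3$.

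**Our result (informal):** *Every rank-$k$ tensor has a projection of format $m_1\times\cdots\times m_d$ with $\sum_j(m_j-1)\le 2k-2$ and the same rank. It has a projection with $\sum_j(m_j-1)\le 3k-3$ from which every shortest decomposition lifts uniquely.*

### 1.1 Projections of Set-Multilinear Circuits

As in [SS26], we identify a tensor with a set-multilinear polynomial $f$ in variable parts $X_1,\dots,X_d$, where $|X_j|=n_j$. Measurements of the tensor are evaluations of $f$.

A *gate* is a nonzero product $\ell_1(X_1)\cdots\ell_d(X_d)$ of linear forms. A *circuit* for $f$ is a multiset of gates with sum $f$, so circuits are the same as decompositions. We write $\mathrm{rk}(f)$ for the tensor rank and call a circuit *optimal* if it has $\mathrm{rk}(f)$ gates.

A *projection* $\pi$ restricts each $X_j$ to a nonzero subspace $V_j\subseteq\mathbb F^{n_j}$. Its *excess* is $\sum_j(\dim V_j-1)$. Restricting a part to a line amounts to substituting constants for it. A projection of excess $e$ therefore leaves at most $e$ parts alive, and these contain at most $2e$ variables.

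### 1.2 Our Results

The main theorem treats all linear combinations of $k$ given gates at once.

**Theorem 1.1 (Lossless projections).** *Let $|\mathbb F|\ge k$. There is a deterministic algorithm that takes gates $T_1,\dots,T_k$, performs $\mathrm{poly}(n,d,k)$ field operations, and outputs projections $\pi$ and $\pi'$ with the following properties. Let $\mathbb K$ be any extension of $\mathbb F$, let $f$ be any $\mathbb K$-linear combination of the $T_i$, and take ranks and circuits over $\mathbb K$. Then:*

- *The excess of $\pi$ is at most $2k-2$, and $\mathrm{rk}(\pi f)=\mathrm{rk}(f)$.*
- *The excess of $\pi'$ is at most $3k-3$, and $\mathrm{rk}(\pi' f)=\mathrm{rk}(f)$. Applying $\pi'$ to each gate is a bijection from the optimal circuits for $f$ to the optimal circuits for $\pi'f$.*

Over $\mathbb Q$ and over finite fields, the algorithm runs in polynomial time in the bit model. Minimizing a circuit with $k$ gates thus has a kernel with at most $4k-4$ variables. For rational input, one kernel preserves the rational, real and complex ranks simultaneously.

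**Proposition 1.2 (Optimality).** *Let $k\ge2$.*

1. *Over every field, some tensor of rank $k$ and order $2k-2$ loses rank under every projection of excess less than $2k-2$.*
2. *Over every field, some tensor of rank $k$ has no projection of excess less than $3k-3$ that preserves the rank and is bijective on optimal circuits.*
3. *If $|\mathbb F|=k-1$, then no function of $k$ bounds the excess needed to preserve rank $k$.*

Our second algorithm needs only blackbox access.

**Theorem 1.3 (Reduction to $O(k)$ variables).** *Let $|\mathbb F|\ge 6kd^2$ and $\mathrm{rk}(f)\le k$. There is a randomized oracle algorithm that knows $k$, makes at most $2k^2n$ queries to $f$, performs $\mathrm{poly}(n,d,k)$ field operations and oracle calls, and outputs an optimal circuit for $f$ with probability at least $2/3$. Each oracle call asks for an optimal circuit equivalent to an explicit circuit with at most $2k$ gates and at most $8k-4$ variables.*

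Circuits with $O(k)$ variables are the base case of [SS26]. Theorem 1.3 reaches that case with polynomial overhead and no guessing. Over finite fields it is a polynomial-time Turing reduction. Over $\mathbb R$ and $\mathbb C$ it counts arithmetic operations only. Oracle answers are reused, so their algebraic degrees may grow, and we claim no improvement to the bit complexity in [SS26].

Theorem 1.1 also gives tensor versions of two basic facts about minors.

**Corollary 1.4 (Minors of a tensor).** *Let $|\mathbb F|\ge k\ge1$, and take a tensor of rank $k$. After one slice in each direction is replaced by a suitable linear combination of the slices in that direction, there is a subtensor of rank $k$ and format $m_1\times\cdots\times m_d$ with $\sum_j(m_j-1)\le 2k-2$.*

This replaces the bound $d(k-1)$ by $2(k-1)$. For $d=3$ it gives $m_1+m_2+m_3\le 2k+1$ in place of $3k$.

**Corollary 1.5 (Local test for rank).** *Let $k\ge1$ and $|\mathbb F|\ge2k$. A tensor has rank at most $k$ if and only if all its projections of excess at most $4k-2$ do.*

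In particular, the analogue for rank of the Draisma–Kuttler theorem holds with $p_0(k)\le 4k-2$. We have not determined the best bound in Corollary 1.5, which lies between $2k$ and $4k-2$. Our proofs use exact identities and do not cover border rank.

**AI disclosure.** This paper, including its question and proofs, was produced by an AI model.

## 2 Proof Overview

Fix gates $T_1,\dots,T_k$. For a set $I$ of them, let $\mathrm{ex}(I)$ be the sum, over all parts, of the dimension spanned by their linear forms minus one.

**What the known rank bound gives.** Suppose that deleting a variable lowers the rank. Following [SS26], we subtract the shorter circuit from the projected one and split the difference into minimal identities. The theorem of Lovitz and Petrov gives $\mathrm{ex}(I)=O(|I|)$ for the original gates $I$ in each identity.

This does not bound the number of variables that must be kept, because different variables produce different identities. For example, consider $k/2$ sets of the form $J\cup\{i\}$, where $|J|=k/2$. Each could satisfy the bound while contributing $\Theta(k)$ dimensions of its own.

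**A relative rank bound.** We rule this out by proving
$$\mathrm{ex}(I)-\mathrm{ex}(J)\le 2\,|I\setminus J|\qquad\text{for every nonempty }J\subseteq I.$$
The bound comes from a general inequality. If a circuit has no vanishing subsum and uses $\nu$ dimensions that its polynomial does not need, then $\nu$ gates can be saved. Within one part this is the substitution method (see [AFT11]). The difficulty is to make the savings from different parts add up, and this is where we use matroid union.

**Splitting and deleting.** By submodularity, the gates can be partitioned into clusters $U$ with $\mathrm{ex}(U)\le2(|U|-1)$, so that every set satisfying the relative bound lies in one cluster. A variable outside the spans of all clusters can be deleted safely, and at most $2k-2$ variables lie inside them. To lift all optimal circuits, we use the constant $3$ in place of $2$.

Clustering gates by rank goes back to Karnin and Shpilka [KS09]. Our clusters are a form of the principal partition of a submodular function [Nar91].

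**Blackbox access.** We learn a branching program for $f$ by the method of [BBB+00] and convert it into a circuit layer by layer. We minimize after every addition, as in iterative compression [RSV04]. All partial sums have rank at most $k$, so we never hold a circuit with more than $2k$ gates.

## 3 Preliminaries

**Notation:** We write $\mathbb F[X_j]_1$ for the space of linear forms in $X_j$. A linear map on this space acts on set-multilinear polynomials. It sends each gate to a gate or to zero, so it cannot increase rank.

Given gates $T_i=\prod_j\ell_{i,j}$ for $i\in[k]$ and a nonempty set $I\subseteq[k]$, put
$$f_I=\sum_{i\in I}T_i,\qquad L_j(I)=\mathrm{span}\{\ell_{i,j}:i\in I\},\qquad \mathrm{ex}(I)=\sum_{j\in[d]}\bigl(\dim L_j(I)-1\bigr).$$
The number $\mathrm{ex}(I)$ is unchanged by scaling the gates or extending the field.

### 3.1 Optimal Circuits

**Lemma 3.1.** *Let $P_1,\dots,P_r$ be an optimal circuit.*

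1. *Every subcollection is an optimal circuit for its sum. In particular, no nonempty subcollection sums to zero.*
2. *Fix $j$ and write $P_s=p_s(X_j)\,Q_s$. Then $Q_1,\dots,Q_r$ are linearly independent.*

*Proof.* A shorter circuit for a subsum would shorten the whole circuit. If, say, $Q_1=\sum_{s>1}c_sQ_s$, then $\sum_{s>1}(p_s+c_sp_1)Q_s$ is a shorter circuit for the same polynomial. □

### 3.2 The Rank Bound for Identities

An *identity* is a nonempty multiset of gates with sum zero. It is *minimal* if no proper nonempty subcollection has sum zero. Every identity can be partitioned into minimal ones.

**Theorem 3.2 ([LP23, Theorem 4]).** *Over any field, let $E$ be a multiset of at least two gates on $d\ge2$ parts. Let $r_j$ be the dimension spanned by their factors in part $j$. If $\dim\mathrm{span}(E)\le\sum_j(r_j-1)$, then $E$ can be partitioned into two nonempty multisets whose spans intersect trivially.*

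**Corollary 3.3.** *A minimal identity with $N$ gates satisfies $\sum_j(r_j-1)\le N-2$.*

*Proof.* The gates span a space of dimension at most $N-1$, which settles the case $d=1$. Let $d\ge2$. For any partition into two nonempty multisets, the sum of one side is nonzero and lies in both spans. Theorem 3.2 therefore gives $\sum_j(r_j-1)<\dim\mathrm{span}(E)\le N-1$. □

### 3.3 Matroids and Submodular Functions

We use the following consequence of the matroid union theorem.

**Theorem 3.4 (see [Sch03, Chapter 42]).** *Matroids on $[N]$ with rank functions $\rho_1,\dots,\rho_d$ have pairwise disjoint bases if and only if*
$$\sum_j\bigl(\rho_j([N])-\rho_j([N]\setminus A)\bigr)\le|A|\qquad\text{for all }A\subseteq[N].$$

**Theorem 3.5 ([GLS81]).** *An integer-valued submodular function on the subsets of $[k]$, given by an evaluation oracle, can be minimized in deterministic time polynomial in $k$ and the bit length of its values.*

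Each function $I\mapsto\dim L_j(I)$ is submodular. Hence, whenever $I\cap J\ne\emptyset$,
$$\mathrm{ex}(I\cup J)+\mathrm{ex}(I\cap J)\le\mathrm{ex}(I)+\mathrm{ex}(J).\tag{1}$$

## 4 Shortening Circuits with Redundant Variables

Sections 4 and 5 hold over every field. We first show that each redundant dimension costs a gate.

**Lemma 4.1 (Sylvester's inequality for tensors).** *Let $h=P_1+\dots+P_N$, where the $P_s=\prod_jp_{s,j}$ are gates and no nonempty subcollection sums to zero. Let $M_j\subseteq\mathbb F[X_j]_1$ be subspaces with $h\in M_1\otimes\cdots\otimes M_d$, and put*
$$\nu_j=\dim\bigl(M_j+\mathrm{span}\{p_{s,j}:s\in[N]\}\bigr)-\dim M_j .$$
*Then $\mathrm{rk}(h)\le N-\sum_j\nu_j$.*

To explain the name, let $d=2$ and $h=AB$, where $A$ has $N$ columns. Take $M_1$ and $M_2$ to be the column and row spaces of $h$. The lemma then reads $\mathrm{rk}(AB)\ge\mathrm{rk}(A)+\mathrm{rk}(B)-N$. A different extension of this matrix inequality, a lower bound in terms of Kruskal ranks, appears in [LP23, Section 8].

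*Proof.* After changing variables and discarding unused ones, we may assume that $M_j$ and the forms $p_{s,j}$ together span $\mathbb F[X_j]_1$. The images of $p_{1,j},\dots,p_{N,j}$ in $\mathbb F[X_j]_1/M_j$ define a matroid on $[N]$ of rank $\nu_j$. Let $\rho_j$ be its rank function.

**Disjoint bases suffice:** Suppose that these matroids have pairwise disjoint bases $B_1,\dots,B_d$. Then
$$\mathbb F[X_j]_1=M_j\oplus\mathrm{span}\{p_{s,j}:s\in B_j\}.$$
In every part, apply the linear map that fixes the first summand and annihilates the second. This fixes $h$. It kills every gate indexed by $\bigcup_jB_j$, and there are $\sum_j\nu_j$ such gates. The bound follows.

**Reformulating the matroid condition:** Fix $A\subseteq[N]$. Let $Z_j\subseteq\mathbb F^{n_j}$ be the common zero set of $M_j$ and the forms $p_{s,j}$ with $s\notin A$. Then
$$\dim Z_j=\nu_j-\rho_j([N]\setminus A).$$
By Theorem 3.4, it remains to prove that $\sum_j\dim Z_j\le|A|$. This is clear if $A=\emptyset$, so let $A\neq\emptyset$. Dimensions are unchanged by field extension, so for this step we may assume that $\mathbb F$ is infinite.

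**Projecting to a minimal identity:** Let
$$h_A=\sum_{s\in A}P_s=h-\sum_{s\notin A}P_s .$$
The second expression shows that $h_A$ vanishes whenever some part $X_j$ takes a value in $Z_j$.

Choose a point $w=(w_1,\dots,w_d)$ at which no nonempty subsum of the $P_s$ vanishes. Since $h_A(w)\ne0$, we have $w_j\notin Z_j$ for all $j$. Let $\pi$ be the projection to the subspaces $V_j=\mathrm{span}(w_j)\oplus Z_j$. Let $z_j$ be the linear form on $V_j$ that equals $1$ at $w_j$ and vanishes on $Z_j$. By multilinearity,
$$\sum_{s\in A}\pi P_s-h_A(w)\,z_1\cdots z_d=0 .$$
This is an identity with $|A|+1$ gates. If a proper nonempty subcollection had sum zero, then so would its complement. One of the two omits the last gate, which contradicts the choice of $w$. So the identity is minimal.

Its factors in part $j$ span all linear forms on $V_j$. Indeed, a vector of $V_j$ annihilated by $z_j$ lies in $Z_j$. If it is also annihilated by the $p_{s,j}$ with $s\in A$, then it is annihilated by all of $\mathbb F[X_j]_1$ and is zero. Corollary 3.3 now gives
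$$\sum_j\dim Z_j=\sum_j(\dim V_j-1)\le|A|-1 .\qquad\square$$

**Lemma 4.2 (Relative rank bound).** *Let $E$ be an optimal circuit for $f_I$. Suppose that $\sum_{i\in I}T_i-\sum_{P\in E}P$ is a minimal identity. Then for every nonempty $J\subsetneq I$,*
$$\mathrm{ex}(I)-\mathrm{ex}(J)\;\le\;|I\setminus J|+\mathrm{rk}(f_I)-\mathrm{rk}(f_J)\;\le\;2\,|I\setminus J| .$$

*Proof.* We have $f_J=\sum_{P\in E}P-\sum_{i\in I\setminus J}T_i$. This circuit has $\mathrm{rk}(f_I)+|I\setminus J|$ gates. Up to sign it is a proper subcollection of a minimal identity, so none of its nonempty subsums vanishes.

Apply Lemma 4.1 with $h=f_J$ and $M_j=L_j(J)$. Since $\nu_j\ge\dim L_j(I)-\dim L_j(J)$, we obtain the first inequality. The second follows from $\mathrm{rk}(f_I)\le\mathrm{rk}(f_J)+|I\setminus J|$. □

## 5 Splitting Circuits into Clusters

Fix gates $T_1,\dots,T_k$ and let $\mu\in\{2,3\}$.

**Definition 1.** *A nonempty set $I\subseteq[k]$ is $\mu$-thin if $\mathrm{ex}(I)-\mathrm{ex}(J)\le\mu|I\setminus J|$ for every nonempty $J\subseteq I$.*

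**Lemma 5.1.** *With $\mathrm{poly}(n,d,k)$ field operations, one can deterministically partition $[k]$ into clusters such that*

1. *every cluster $U$ satisfies $\mathrm{ex}(U)\le\mu(|U|-1)$, and*
2. *every $\mu$-thin set is contained in a cluster.*

*Proof.* Put $b(I)=\mathrm{ex}(I)-\mu|I|$. Thus $I$ is $\mu$-thin exactly when $b(I)\le b(J)$ for all nonempty $J\subseteq I$.

We process sets $U$ recursively, starting from $[k]$. Among the nonempty subsets of $U$ that minimize $b$, choose one of largest size and call it $J$.

If $J=U$, declare $U$ a cluster. Comparison with a singleton gives $b(U)\le-\mu$, which is the first property.

Otherwise, recurse on $J$ and on $U\setminus J$. Suppose that a $\mu$-thin set $I\subseteq U$ meets $J$. By (1),
$$b(I\cup J)\le b(J)+b(I)-b(I\cap J)\le b(J).$$
The choice of $J$ forces $I\subseteq J$. So no step cuts a $\mu$-thin set, which proves the second property.

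**Runtime analysis:** At most $2k-1$ sets are processed. To find $J$, we minimize $(k+1)b(J)-|J|$ over the subsets of $U$ that contain a fixed element $i$, and take the best result over $i\in U$. Each of these problems is submodular by (1), so Theorem 3.5 applies. Evaluating $b$ takes $d$ Gaussian eliminations. □

**Lemma 5.2.** *Let $f=\sum_iT_i$, and take the clusters for $\mu=2$. Then $\mathrm{rk}(f)=\sum_U\mathrm{rk}(f_U)$. The optimal circuits for $f$ are exactly the unions of optimal circuits for the polynomials $f_U$.*

*Proof.* Let $E$ be an optimal circuit for $f$. Partition $\sum_iT_i-\sum_{P\in E}P$ into minimal identities. Each consists of gates $T_i$, indexed by some set $I$, and a subcollection $E_I$ of $E$. By Lemma 3.1, $I$ is nonempty and $E_I$ is optimal for $f_I$. By Lemma 4.2, $I$ is $2$-thin, so it lies in a cluster.

Grouping the $E_I$ by cluster partitions $E$ into circuits for the $f_U$, and these are optimal by Lemma 3.1. This proves the rank formula. The formula in turn shows that every union of optimal circuits for the $f_U$ is optimal. □

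If $\mathrm{ex}(I)\ge2|I|-1$ whenever $|I|\ge2$, then all clusters are singletons. In that case Lemma 5.2 is the generalization of Kruskal's theorem in [LP23, Theorem 2].

## 6 Deleting Variables

In this section we assume that $X_j=\{x_j\}\sqcup Y_j$ and that $x_j$ has a nonzero coefficient in every $\ell_{i,j}$. Setting variables of $Y_j$ to zero then kills no gate.

Take the clusters of Lemma 5.1 for $\mu\in\{2,3\}$. Call a variable $y\in Y_j$ *blocked* if $y\in L_j(U)$ for some cluster $U$.

**Lemma 6.1.** *At most $\mu(k-1)$ variables are blocked. Suppose that $y\in Y_j$ is not blocked. Let $f$ be a linear combination of the $T_i$ over any extension field, and let $f'=f|_{y=0}$. Then $\mathrm{rk}(f')=\mathrm{rk}(f)$. If $\mu=3$, then setting $y=0$ is also a bijection from the optimal circuits for $f$ to those for $f'$.*

*Proof.* **Counting blocked variables:** The variables of $Y_j$ that belong to $L_j(U)$ are linearly independent. They lie in the subspace of $L_j(U)$ of forms not involving $x_j$, which is a proper subspace. So there are at most $\dim L_j(U)-1$ of them. Summing over parts and clusters gives at most $\sum_U\mathrm{ex}(U)\le\mu(k-1)$ blocked variables.

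Now fix the unblocked variable $y\in Y_j$. Thinness and blocking are unaffected by field extension and by scaling gates. We may therefore assume that $f=f_S$ for some nonempty $S\subseteq[k]$, the empty combination being trivial. A prime will denote the result of setting $y=0$, and $\mathrm{ex}'$ refers to the gates $T_i'$. Setting $y=0$ has a one-dimensional kernel on linear forms, so for nonempty $J\subseteq I$,
$$\mathrm{ex}(I)-\mathrm{ex}(J)\le\mathrm{ex}'(I)-\mathrm{ex}'(J)+1.\tag{2}$$

**Lifting over a thin set:** We claim that if $I$ is $\mu$-thin, then every circuit for $f_I'$ lifts gate by gate to a circuit for $f_I$.

The set $I$ lies in a cluster, so $y\notin L_j(I)$. Hence $\ell\mapsto\ell'$ is injective on $L_j(I)$. There is therefore a linear functional $\psi$, defined on all forms in $X_j\setminus\{y\}$, such that $\ell=\ell'+\psi(\ell')y$ for every $\ell\in L_j(I)$. The map $p\mapsto p+\psi(p)y$ in part $j$ sends $f_I'$ to $f_I$. Applying it to each gate of a circuit for $f'_I$ proves the claim.

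**Preserving the rank:** Among the partitions of $S$ that satisfy $\mathrm{rk}(f')=\sum_I\mathrm{rk}(f_I')$, choose one with the most classes. The trivial partition shows that one exists. Every class $I$ then satisfies
$$\mathrm{rk}(f_I')<\mathrm{rk}(f_J')+\mathrm{rk}(f'_{I\setminus J})\qquad\text{for all nonempty }J\subsetneq I.\tag{3}$$

Let $E$ be an optimal circuit for $f_I'$. The identity $\sum_{i\in I}T_i'-\sum_{P\in E}P$ is minimal. Otherwise it would split into two identities, each containing some $T_i'$ by Lemma 3.1. These would partition $E$ into circuits for some $f_J'$ and $f'_{I\setminus J}$, contrary to (3).

By (3), we also have $\mathrm{rk}(f_I')-\mathrm{rk}(f_J')\le|I\setminus J|-1$. The first inequality of Lemma 4.2 thus gives
$$\mathrm{ex}'(I)-\mathrm{ex}'(J)\le2|I\setminus J|-1\qquad\text{for all nonempty }J\subsetneq I.$$
By (2), $I$ is $2$-thin for the original gates, and hence $\mu$-thin. The claim gives $\mathrm{rk}(f_I)\le\mathrm{rk}(f_I')$. Therefore
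$$\mathrm{rk}(f)\le\sum_I\mathrm{rk}(f_I)\le\sum_I\mathrm{rk}(f_I')=\mathrm{rk}(f')\le\mathrm{rk}(f).$$

**Preserving all optimal circuits:** Let $\mu=3$. Since the ranks agree, setting $y=0$ sends optimal circuits to optimal circuits and kills none of their gates.

For surjectivity, let $E$ be an optimal circuit for $f'$. Partition $\sum_{i\in S}T_i'-\sum_{P\in E}P$ into minimal identities. As in Lemma 5.2, each consists of a nonempty set $I$ and an optimal circuit $E_I$ for $f_I'$. For nonempty $J\subsetneq I$, Lemma 4.2 and (2) give
$$\mathrm{ex}(I)-\mathrm{ex}(J)\le2|I\setminus J|+1\le3|I\setminus J|.$$
So $I$ is $3$-thin, and $E_I$ lifts by the claim. The union of these lifts is an optimal circuit for $f$ that lifts $E$.

For injectivity, write the gates of $E$ as $p_sQ_s$, where $p_s$ is the factor in part $j$. Any lift has gates $(p_s+c_sy)Q_s$, and $\sum_sc_sQ_s$ must equal the coefficient of $y$ in $f$. The $Q_s$ are linearly independent by Lemma 3.1, so the $c_s$ are determined. □

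## 7 Proof of Theorem 1.1

*Proof of Theorem 1.1.* For each part $j$, we first find a vector $u_j$ at which none of $\ell_{1,j},\dots,\ell_{k,j}$ vanishes. Start from $u=0$ and treat the forms in order. Suppose that $u$ works for the first $t-1$ forms but $\ell_{t,j}(u)=0$. Choose a standard basis vector $e$ with $\ell_{t,j}(e)\ne0$, and consider the vectors $e+cu$ for $c\in\mathbb F$. The form $\ell_{t,j}$ is nonzero on all of them, and each earlier form excludes one value of $c$. So one of any $k$ distinct values works, and we update $u$.

Complete $u_j$ to a basis using standard basis vectors, and let $x_j$ be the coordinate along $u_j$. The assumption of Section 6 now holds, and it continues to hold as variables of the $Y_j$ are deleted.

Fix $\mu\in\{2,3\}$. While $\sum_j|Y_j|>\mu(k-1)$, compute the clusters of the current gates, find an unblocked variable by linear algebra, and set it to zero. By Lemma 6.1 such a variable exists, and each step has the required properties for every $f$ in the span of the gates. After fewer than $n$ steps we have a projection of excess at most $\mu(k-1)$. The choice $\mu=2$ gives $\pi$, and $\mu=3$ gives $\pi'$.

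Over $\mathbb Q$, taking $c\in\{0,\dots,k-1\}$ gives vectors $u_j$ whose entries have $O(k\log k)$ bits. All later steps compute ranks of matrices built from the transformed coefficients. So the bit complexity is polynomial. □

*Proof of Proposition 1.2.* Let $t\in\{2,3\}$ and $d=t(k-1)$. Partition $[d]$ into blocks $B_1,\dots,B_{k-1}$ of size $t$, and let $X_j=\{x_j,y_j\}$. Put
$$T_k=\prod_jx_j,\qquad T_i=\prod_{j\in B_i}y_j\prod_{j\notin B_i}x_j\quad(i<k),\qquad f=\sum_{i=1}^kT_i .$$
A projection of excess less than $d$ restricts some part of some block $B_i$ to a line. Either it kills a gate, leaving fewer than $k$, or the projected $T_i$ and $T_k$ have proportional factors in all but at most $t-1$ parts.

1. Let $t=2$. Group the parts into two sides, each containing one part from every block. The resulting coefficient matrix has $k$ nonzero entries, in distinct rows and columns, so $\mathrm{rk}(f)=k$. Two gates that differ in at most one part can be merged. So every projection of excess less than $2k-2$ lowers the rank.

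2. Let $t=3$. Then $\mathrm{ex}(I)\ge3(|I|-1)$ for all $I$, so the clusters for $\mu=2$ are singletons. By Lemma 5.2, $f$ has rank $k$ and a unique optimal circuit. Suppose that a projection of excess less than $3k-3$ preserves the rank. Up to a common factor, the projected $T_i+T_k$ is then a bilinear form $ab+a'b'$ of rank two. Rewriting it as $a(b+b')+(a'-a)b'$ gives a second optimal circuit for the projection.

3. Let $|\mathbb F|=k-1$. There are $k$ pairwise nonproportional nonzero binary linear forms $\lambda_1,\dots,\lambda_k$. For any $d\ge2k-1$, take instead $f=\sum_i\prod_{j\le d}\lambda_i(x_j,y_j)$. Here $\mathrm{ex}(I)=d$ whenever $|I|\ge2$, so $\mathrm{rk}(f)=k$ by Lemma 5.2. Every line in $\mathbb F^2$ is the zero set of some $\lambda_i$. So every projection of excess less than $d$ kills a gate. □

*Proof of Corollary 1.4.* Apply Theorem 1.1 to an optimal circuit. The algorithm replaces one standard basis vector in each part by $u_j$, and afterwards it only deletes coordinates. □

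*Proof of Corollary 1.5.* Projections do not increase rank. Conversely, suppose that $\mathrm{rk}(f)>k$. Let $g$ be a projection of $f$ of least excess with $\mathrm{rk}(g)>k$.

Some subspace $V_j$ of this projection has dimension at least two, since otherwise $\mathrm{rk}(g)\le1$. Writing $V_j$ as a direct sum of two nonzero subspaces expresses $g$ as a sum of two projections of smaller excess. Hence $\mathrm{rk}(g)\le2k$. By Theorem 1.1, $g$ has a projection of the same rank and of excess at most $4k-2$. □

## 8 Proof of Theorem 1.3

*Proof.* **Minimizing an explicit circuit:** Given a circuit with at most $2k$ gates, compute its clusters for $\mu=2$. In a cluster $U$, every part with $\dim L_j(U)=1$ contributes a common factor, which we remove. In every other part, we take a basis of $L_j(U)$ as the new variables. Neither step changes the rank, and at most $2\,\mathrm{ex}(U)\le8k-4$ variables remain.

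If none remain, then $f_U$ is zero or a single gate. Otherwise we call the oracle and undo the two steps. By Lemma 5.2, the union of the results is an optimal circuit.

**Learning a branching program:** For $0\le j\le d$, let $W_j$ be the span of the polynomials obtained from $f$ by assigning values to $X_{j+1},\dots,X_d$. Define $W^j$ in the same way by assigning values to $X_1,\dots,X_j$. These are the column and row spaces of one coefficient matrix of $f$, so both have dimension at most $k$.

Sample $k$ points, with coordinates drawn independently from a set of $6kd^2$ field elements. Let $\alpha_{j,s}$ consist of the first $j$ parts of the $s$-th point, and let $\beta_{j,s}$ consist of the remaining parts. We want evaluation at the $\alpha_{j,s}$ to be injective on $W_j$, and evaluation at the $\beta_{j,s}$ to be injective on $W^j$.

This is automatic for $W_0$ and $W^d$, which consist of constants. For each of the other $2d$ spaces it follows from the nonvanishing of a determinant, which is a nonzero polynomial of degree at most $kd$ in the sampled coordinates. By the Schwartz–Zippel lemma, all these conditions hold with probability at least $2/3$. Assume that they do.

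Injectivity on $W^j$ implies that the polynomials $g_{j,t}=f(X_1,\dots,X_j,\beta_{j,t})$, for $t\in[k]$, span $W_j$. The coefficient of any variable of $X_j$ in $g_{j,t}$ lies in $W_{j-1}$. Hence there are linear forms $\lambda_{j,t,b}$ with
$$g_{j,t}=\sum_{b=1}^kg_{j-1,b}\cdot\lambda_{j,t,b}(X_j).\tag{4}$$
We find them by substituting the points $\alpha_{j-1,s}$ and the standard basis vectors of part $j$, and solving the resulting linear systems. By injectivity on $W_{j-1}$, every solution satisfies (4). This uses at most $k^2(n+d)\le2k^2n$ queries.

**Building the circuit:** We compute optimal circuits for all $g_{j,t}$ by induction on $j$. For $j=1$ these polynomials are linear forms. For $j>1$ we add the $k$ summands of (4) one at a time, and minimize the circuit after each addition.

It remains to bound the number of gates. Fix a circuit for $f$ with at most $k$ gates, and let $Q_i$ be the product of the first $j-1$ factors of its $i$-th gate. Every $g_{j-1,b}$ is a linear combination $\sum_i\gamma_{b,i}Q_i$. So every partial sum of (4) has the form
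$$\sum_{b\le m}g_{j-1,b}\,\lambda_{j,t,b}=\sum_iQ_i\cdot\Bigl(\sum_{b\le m}\gamma_{b,i}\lambda_{j,t,b}\Bigr)$$
and has rank at most $k$. Each addition therefore combines two circuits with at most $k$ gates each, and the first step of this proof applies.

After at most $dk^2$ minimizations we have an optimal circuit for $g_{d,1}=f$. If the random points were bad, the algorithm stops as soon as a linear system has no solution or a minimized circuit has more than $k$ gates. The stated resource bounds thus hold on every run. □
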